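# RATIONAL RESPONSE MAPS: EXPONENTIALLY CONVERGENT CERTIFICATES FOR THE BEHAVIORAL MAXMIN AGAINST A PERFECT-RECALL ADVERSARY

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect-recall abstraction is small, and the opponent it faces is not. A recent sum-of-squares certificate bounds the payoff that the abstraction can guarantee, its behavioral maxmin, by letting the opponent answer through a polynomial response map. This keeps his variables out of the moment basis, but accuracy $\varepsilon$ can require degree of order $\varepsilon^{-1/2}$. We give the map sum-of-squares numerators and one common denominator. In every finite zero-sum game with a perfect-recall adversary, degree $O(\log(1/\varepsilon))$ then suffices for the whole certificate, and this order is optimal. If the player's number of variables and of decisions per path are fixed, the semidefinite program has dimension polynomial in $\log(1/\varepsilon)$ and in the number $S$ of adversary sequences, with very large constants. For abstractions of any size, we determine the worst-case degree of a rational map that best-responds to every cost vector with $L$ bits of accuracy: it is $L^{\Theta(1+\log S/\log\log L)}$ for $S\ge3$ and large $L\ge\log^2S$. The upper bound removes the adversary's dual variables from any Positivstellensatz certificate at quasi-polynomial cost in degree. The lower bound shows that such maps admit no polynomial degree bound.

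## 1 Introduction

Large games are played through abstractions that merge information sets, and the resulting player forgets (Waugh et al., 2009). A team that cannot communicate is a player of the same kind. When her strategy loses, either the abstraction contains nothing better or the solver failed to find it. The two cases are separated by the behavioral maxmin $v^\star$, the most that any strategy of the abstraction guarantees, and this number is $\exists\mathbb R$-hard to compute (Gimbert et al., 2020).

Anonymous (2027) bounds $v^\star$ from above with a *response map*, a polynomial that assigns an adversary plan to each strategy of the player. A sum-of-squares identity then shows that the map holds her below a given level. The semidefinite blocks involve only her variables, which matters because the adversary's tree is the large one. That paper proves that the bound converges as the degrees grow. It gives no rate, and it observes that replacing the adversary's dual variables by a response map loses something.

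So the cost of the adversary remains open, and there are two reasons to expect it to be high. Best responses jump, and polynomials follow jumps slowly: in a game with three adversary actions, $L$ bits of accuracy need degree $2^{\Omega(L)}$. Moreover, an adversary with $S$ sequences can have exponentially many pure plans.

This paper shows that a common denominator removes both exponential costs. For a fixed target level the search for a rational response map is still a semidefinite program, and its blocks still involve only the player's variables. Throughout, the game is finite and zero-sum and the adversary has perfect recall. There are three contributions.

- We prove that the rational hierarchy converges exponentially in every such game, with no genericity assumption. For abstractions of fixed size and depth, degree $S^{O(1)}\log(1/\varepsilon)$ suffices. A $2\times2\times3$ team game needs degree $\Omega(\log(1/\varepsilon))$ (Theorems 2 and 3).
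- We determine the worst-case degree of rational best-response maps on sequence-form polytopes, up to a constant factor in the exponent, for large $L\ge\log^2S$. It is quasi-polynomial and not polynomial (Theorem 4).
- We show that, for abstractions of any size, eliminating the adversary's dual variables costs only a quasi-polynomial factor in degree (Theorem 5).

## 2 Related Work

**Sums of squares in games.** Laraki & Lasserre (2012) give a hierarchy for min–max problems with both players in the moment basis. Polynomial decision rules appear in Bertsimas et al. (2011), and Bach (2023) asks for explicit rates for sum-of-squares min–max relaxations. Zheng et al. (2026) prove finite convergence for generic single-player imperfect-recall problems. The response-map certificate and the split into abstraction loss and solver loss are due to Anonymous (2027).

**Degree bounds.** Hierarchies without denominators have worst-case rates polynomial in the degree; see Laurent & Slot (2024). With denominators and all products of constraints, the degree does not depend on the accuracy (Lombardi et al., 2020). Products of payoffs do not define a response map, however, and that bound is far from polynomial in the number of constraints.

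The closest work is Zhao & Gan (2026). They prove that Putinar certificates need degree $\Theta(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ in the worst case, and one step of their proof removes products from a Stengle identity using Newman's rational functions. For a single fixed game, the logarithm in Theorem 2 is close to what that step gives. Their constraints are fixed, whereas we control the dependence on the adversary. Merging inequalities through Newman's functions goes back to Beigel et al. (1995).

**Rational approximation.** Newman (1964) shows that approximating $|t|$ to $L$ bits takes degree $\Theta(L^2)$. This is Theorem 4 for one binary decision. Telgarsky (2017) composes Newman's functions to approximate ReLU networks, and our upper bound also works by composition. His exponential lower bound counts oscillations along a line and needs reused subcircuits. The value of a tree has at most $S$ breakpoints on a line, so we need a different argument, which comes from pluripotential theory.

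**Parametric optimization.** Lemma 2 counts optimal plans when the costs depend on few parameters. Eppstein (2018) asks for bounds of this kind, Weibel (2012) reduces Minkowski sums of many polytopes to sums of few, and Chillara et al. (2026) treat shortest paths. Lemmas 1–3 are tools. We include their proofs and claim no priority for them.

## 3 Games, Cones and Formulas

**The game.** Payoffs to the player lie in $[0,1]$. She has $n$ actions in total and makes at most $D\ge1$ decisions on a path; absent-mindedness is allowed. After one action per information set is eliminated, her strategies form a full-dimensional product of simplices $\mathcal D=\{g_1\ge0,\dots,g_n\ge0\}\subset\mathbb R^m$, where $g_v$ is the probability of action $v$.

The adversary has $S\ge2$ sequences and plans $\mathcal Y=\{y\ge0:Ey=e\}$ (Koller et al., 1996). The equations say that $y_\emptyset=1$ and that $\sum_ay_{Ia}=y_{p(I)}$ at each information set $I$ with parent sequence $p(I)$. Then
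$$u(x,y)=\sum_sy_sA_s(x),\qquad v^\star=\max_{x\in\mathcal D}\min_{y\in\mathcal Y}u(x,y),$$
with $\deg A_s\le D$. Let $N$ be the number of nonconstant monomials of degree at most $D$ in $x$, and let $\nu(x)\in\mathbb R^N$ list them. We write $\log$ for the base-two logarithm.

**Cones.** The *preordering* of $f_1,\dots,f_k$ consists of the sums $\sum_{J\subseteq[k]}\sigma_J\prod_{j\in J}f_j$ with each $\sigma_J$ a sum of squares. Its degree-$d$ part requires every term to have degree at most $d$. Write $T$ and $T_d$ for those of $g_1,\dots,g_n$. Then $T_dT_{d'}\subseteq T_{d+d'}$.

A *refutation* of degree $d$ of the system $f_1,\dots,f_k\ge0$ writes $-1$ in the degree-$d$ part of its preordering. We use two published facts.

- *Effective Positivstellensatz* (Lombardi et al., 2020). An infeasible system has a refutation whose degree is bounded in terms of the number of variables and the number and degrees of the $f_j$.
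- *Markov–Lukács.* A polynomial of degree at most $d$ that is nonnegative on $[\alpha,\beta]$ lies in the degree-$d$ part of the preordering of $t-\alpha$ and $\beta-t$.

Against a pure plan, the reach probabilities of the leaves are nonnegative multiples of products of at most $D$ of the $g_v$, and they sum to one identically. Hence every 0/1 vector $\pi$ dominated by a pure plan satisfies
$$\langle A,\pi\rangle\in T_D,\qquad 1-\langle A,\pi\rangle\in T_D.\tag{1}$$

**Plans as a formula.** Let $e_s$ be the unit vector of sequence $s$. With $+$ denoting the Minkowski sum, put
$$\Pi_s=\{e_s\}+\sum_{p(I)=s}\Pi_I,\qquad \Pi_I=\bigcup_a\Pi_{Ia}.$$
The set of pure plans is $\Pi_\emptyset$. The following is the argument of Brent (1974).

**Lemma 1** (Balancing)**.** *Each $\Pi_s$ and $\Pi_I$ is computed by a binary formula of depth at most $4\log S$, with gates $+$ and $\cup$ and leaves $\{e_{s'}\}$. Every node computes a set of 0/1 vectors.*

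*Proof.* The definition gives a binary formula with $k\le S$ leaves. If $k\ge2$, some subformula $X$ has between $k/3$ and $2k/3$ of them. By distributivity the formula equals $(X+P)\cup Q$, where $P$ and $Q$ each have at most $2k/3$ leaves or are absent. Recursing on $X,P,Q$ gives depth at most $2\log_{3/2}S\le4\log S$. Every vector at a node is dominated by a vector at the root. □

**Newman's polynomials.** For integers $h,l\ge1$ let $P_\pm(t)=\prod_{j=0}^h(1\pm2^jt)^{2l}$. They are squares, $P_-(t)=P_+(-t)$, and $P_++P_-\ge1$ on $\mathbb R$. Moreover
$$P_-(t)\le9^{-l}P_+(t)\qquad(2^{-h}\le t\le1),\tag{2}$$
because some $j$ has $1\le2^jt\le2$, and no factor of $P_-$ exceeds its counterpart in $P_+$.

## 4 The Rational Certificate

**Definition 1** (Rational certificate)**.** A certificate of degree $d$ for a level $w$ consists of polynomials $q,\tau_s\in T_d$ with
$$E\tau=q\,e,\qquad w\,q-\sum_s\tau_sA_s\in1+T_d.\tag{3}$$

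**Theorem 1** (Soundness)**.** *A certificate for $w$ proves $v^\star<w$.*

*Proof.* Let $x\in\mathcal D$. If $q(x)=0$, the flow equations force $\tau(x)=0$, contradicting (3). So $\tau(x)/q(x)\in\mathcal Y$, and by (3) this plan holds the player below $w$. □

For fixed $w$, conditions (3) form a semidefinite feasibility program with $2^n(S+1)$ blocks of order at most $\binom{m+\lfloor d/2\rfloor}{m}$. The certificate of Anonymous (2027) has constant $q$ and takes each $\tau_s$ to be a nonnegative combination of products of the $g_v$. Here each sequence carries Gram matrices instead of scalars, but no adversary variable enters a monomial basis.

**Theorem 2** (Exponential convergence)**.** *For every game as in Section 3 and every $0<\varepsilon\le1/2$, there is a certificate for $v^\star+\varepsilon$ of degree at most*
$$B\,S^{24N^4}+C\,D\,S^{36N}\log(1/\varepsilon),$$
*where $C$ is absolute and $B$ depends only on $n$ and $D$. For fixed $n$ and $D$, the program therefore has dimension polynomial in $S$ and $\log(1/\varepsilon)$.*

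The proof has three steps, established in Appendix A. Few plans matter; the claim that the player beats all of them has a short refutation; and the products in that refutation can be traded for a denominator.

**Lemma 2** (Few plans)**.** *Some set of at most $S^{12N}$ pure plans contains a best response to every $x$.*

**Lemma 3** (Short refutations)**.** *Let $c_1,\dots,c_V$ have degree at most $D$ and be nowhere all nonnegative on $\mathcal D$. Then $-1=\sum_{J\subseteq[V]}t_J\prod_{j\in J}c_j$ with $t_J\in T_\Delta$ and $\Delta\le BV^{2N^3}$, where $B$ depends only on $n$ and $D$.*

**Lemma 4** (Merging)**.** *Let $V\ge2$, $0<\eta\le1/4$, and $2\pm b_j\in T_D$ for $j\le V$. For some $\Gamma=O(DV\log V\log(1/\eta))$ and $\gamma>0$, there are $\sigma_j,t_j\in T_\Gamma$ and $s_j\in\gamma+T_\Gamma$ such that*
$$s_j\,(b_j+\eta)=G+t_j\quad\text{for all }j,\qquad G:=\sum_i\sigma_ib_i.$$

*Proof of Theorem 2.* Take the plans $\pi_1,\dots,\pi_V$ of Lemma 2, repeating one if necessary so that $V\ge2$. Put $w=v^\star+\varepsilon$, $\eta=\varepsilon/2$ and $b_j=u(\cdot,\pi_j)-w$. By (1), $2\pm b_j\in T_D$.

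At each point of $\mathcal D$ some $c_j:=b_j+\eta$ is negative, so Lemma 3 applies. Multiply its identity by $\prod_js_j$ and use Lemma 4:
$$-\prod_js_j=\sum_Jt_J\prod_{j\notin J}s_j\prod_{j\in J}(G+t_j)=\alpha+\beta G.$$
Even powers of $G$ are squares, so $\alpha,\beta\in T_{\Delta+V(\Gamma+D)}$. Set $\tau=\beta\sum_i\sigma_i\pi_i$ and $q=\beta\sum_i\sigma_i$. Then $E\tau=qe$ and
$$wq-\sum_s\tau_sA_s=-\beta G=\prod_js_j+\alpha\in\gamma^V+T.$$
Dividing by $\gamma^V$ gives (3) in degree $\Delta+O(DV^3\log(1/\varepsilon))$. □

**The loss decomposition.** Let $w_d$ be the infimum of the levels certified in degree $d$. Feasibility is monotone in $w$, so $w_d$ can be located by bisection. Theorems 1 and 2 give $0\le w_d-v^\star\le2^{-\Omega(d)}$ for large $d$, with constants that depend on the game. A strategy of value $\hat v$ has solver loss $v^\star-\hat v$, and the abstraction loses $v_{\rm ref}-v^\star$ against a reference value. Both are determined to the same accuracy.

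**Optimality.** The logarithm cannot be removed, and neither can the denominator.

**Theorem 3** (Lower bounds for certificates)**.** *There are two team games, each with three adversary actions, in which the following hold as $\varepsilon\to0$.*

*(i) In the first, every certificate for $v^\star+\varepsilon$ has degree $\Omega(\log(1/\varepsilon))$.*

*(ii) In the second, every such certificate with constant $q$ has degree $\Omega(\varepsilon^{-1/2})$.*

Part (ii) is a short application of Bernstein's inequality, included for comparison.

## 5 Best Responses and the Elimination of the Adversary

The exponents in Theorem 2 grow with the abstraction. To isolate the cost of the adversary we now treat the vector $a=A(x)$ as free.

**The degree of a best response.** Let $R(S,L)$ be the least $r$ with the following property. For every sequence-form polytope $\mathcal Y$ with at most $S$ sequences there are polynomials $q,\tau_s$ of degree at most $r$ such that, whenever $\|a\|_\infty\le1$,
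$$q(a)>0,\qquad\frac{\tau(a)}{q(a)}\in\mathcal Y,\qquad\Big\langle a,\frac{\tau(a)}{q(a)}\Big\rangle\le\min_{y\in\mathcal Y}\langle a,y\rangle+2^{-L}.$$
Substituting $A(x)$ gives a map of degree at most $D\,R(S,L)$ that holds the player to $v^\star+2^{-L}$, however many variables she has. Put
$$\Lambda(S,L)=L^{1+\log S/\log\log L}.$$

**Theorem 4** (Degree of rational best responses)**.** *There are absolute constants $c,C,L_0>0$ such that:*

*(i) $R(S,L)\le\Lambda(S,L)^C$ for $L\ge\max(16,\log S)$;*

*(ii) $R(S,L)\ge\Lambda(S,L)^c$ for $S\ge3$ and $L\ge\max(L_0,\log^2S)$.*

At $L=S$ the degree is $S^{\Theta(\log S/\log\log S)}$. Both bounds come from pieces of the tree with about $\log L$ decisions. Such a piece has about $L$ plans, so it can be solved in one step, which multiplies the degree by $L^{O(1)}$. Conversely, the indifference surface of such a piece can have $L^{\Omega(1)}$ facets. A polynomial that is small near all of them is small everywhere, so each layer of pieces divides its effective degree by $L^{\Omega(1)}$.

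**Eliminating the dual variables.** The alternative to a response map keeps one variable $\lambda_I$ per information set. By backward induction, $v^\star<w$ exactly when the following *joint system* is infeasible:
$$g_v\ge0,\quad1\pm\lambda_I\ge0,\quad A_{Ia}+\sum_{p(J)=Ia}\lambda_J-\lambda_I\ge0,\quad A_\emptyset+\sum_{p(J)=\emptyset}\lambda_J-w\ge0.\tag{4}$$

**Theorem 5** (Elimination)**.** *Let $0<\varepsilon\le1$ and $L=16+\lceil\log(S/\varepsilon)\rceil$. If (4) has a refutation of degree $d$, then there is a rational certificate for $w+\varepsilon$ of degree at most $d\,D\,\Lambda(S,L)^{C}$, with $C$ absolute.*

No such statement holds for polynomial maps. In the second game of Theorem 3, system (4) has refutations of bounded degree for all $w>v^\star$, while polynomial maps need degree $\Omega(\varepsilon^{-1/2})$.

## 6 Conclusion

With one denominator, the response-map hierarchy converges exponentially against every perfect-recall adversary. For abstractions of fixed size and depth its dimension is polynomial in the adversary's size and in the number of digits. For arbitrary abstractions its degree is within a quasi-polynomial factor of the joint hierarchy's.

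The results concern degree and dimension. We do not bound coefficient sizes, we report no experiments, and the constant $B$ inherits the tower bound of Lombardi et al. (2020). The lower bound in Theorem 4 applies to maps that best-respond everywhere, whereas a certificate only has to stay below one level. Whether certificates always have degree polynomial in the size of the whole game and in $\log(1/\varepsilon)$ is not settled here.

## A Proofs

### A.1 Proof of Lemma 2

*Overlays.* Consider $2N$ finite partitions of $\mathbb R^N$ into convex sets. If every $N$ of them have a common refinement with at most $b$ cells, then the refinement of all of them has at most $\binom{2N}{N}b$ cells.

To see this, mark one point in each cell of the full refinement. For a member $K$ of any partition, let $K'\subseteq K$ be the convex hull of its marked points. Given a cell $K_1\cap\dots\cap K_{2N}$, let $z$ be the unique point of least Euclidean norm in $\bigcap_jK_j'$. Apply Helly's theorem to the $K'_j$ and the open ball of radius $\|z\|$ about the origin. It gives a set $J$ of $N$ indices such that $z$ is also the point of least norm in $\bigcap_{j\in J}K'_j$. So $J$ and $(K_j)_{j\in J}$ determine $z$, and $z$ determines the cell.

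*Transcripts.* Write $A=\hat A\circ\nu$ with $\hat A$ affine. For $\xi\in\mathbb R^N$, find a cheapest plan for the costs $\hat A(\xi)$ by evaluating the formula of Lemma 1. A $+$ gate adds the vectors chosen by its children. A $\cup$ gate keeps the cheaper one, and the left one on ties.

The *transcript* of a node is the list of choices made in its subformula. Given the choices below it, each choice is an affine inequality in $\xi$. So the transcripts of a node partition $\mathbb R^N$ into convex sets.

Let $b(h)$ be the largest number of joint transcripts of $N$ nodes of height at most $h$, with repetitions allowed. Then $b(0)=1$. The joint transcript of $N$ nodes is determined by $N$ bits and the joint transcript of their at most $2N$ children. Hence
$$b(h+1)\le2^N\tbinom{2N}{N}b(h)\le8^Nb(h).$$
The root has at most $8^{4N\log S}=S^{12N}$ transcripts, and each determines the plan returned. □

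### A.2 Proof of Lemma 3

Write $c_j=\hat c_j\circ\nu$ with $\hat c_j$ affine, and let
$$P=\{\xi\in[0,1]^N:\hat c_j(\xi)\ge0\text{ for all }j\}.$$
By hypothesis $P$ misses $\nu(\mathcal D)$. The inequalities of the cube pull back to elements of $T_D$, since $x_i,1-x_i\in T_1$ and $1-x^\alpha$ telescopes. If $P$ is empty, Farkas' lemma gives the claim, so assume it is not.

*Cutting.* The polytope $P$ has at most $(V+2N)^N$ vertices. By Carathéodory's theorem it is covered by at most $(V+2N)^{N(N+1)}$ simplices spanned by vertices. Describe each simplex by at most $2N$ affine inequalities, and let $\mathcal H$ be the set of all affine functions used.

Starting from $P$, split a piece into two closed halves whenever some $f\in\mathcal H$ takes both strict signs on it. The final pieces correspond to distinct cells of an arrangement in the affine hull of $P$. Their number is at most $(|\mathcal H|+1)^N=O_N(V^{2N^3})$.

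Each final piece $K$ lies in one of the simplices. Indeed, take a simplex containing a relative interior point of $K$, and let $f\ge0$ be one of its inequalities. Either $f\ge0$ on $K$, or $f\le0$ on $K$ and $f$ vanishes at a relative interior point. In the second case $f=0$ on $K$.

*Final pieces.* The pulled-back inequalities of a simplex, together with $g\ge0$, form an infeasible system whose size is bounded in terms of $n$ and $D$. It has a refutation of degree at most some $B_0(n,D)$. By Farkas' lemma, each inequality of the simplex is a nonnegative combination of $1$ and the inequalities defining $K$. Substituting gives a refutation of degree at most $B_0+2ND$ of the system consisting of $g\ge0$, $c\ge0$ and the pulled-back cuts that lead to $K$.

*Undoing the cuts.* Suppose the two halves of a cut with pullback $f$ have refutations $-1=t_1+ft_1'$ and $-1=t_2-ft_2'$, where $t_i,t_i'$ lie in the preordering of the parent piece. Then $(1+t_1)(1+t_2)=-f^2t_1't_2'$, so
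$$-1=t_1+t_2+t_1t_2+f^2t_1't_2'.$$
This refutes the parent, and the degrees add. At the root the degree is at most $B_0+2ND$ times the number of final pieces. □

### A.3 Proof of Lemma 4

Choose the least $h,l$ with $2^{-h}\le\eta/8$ and $9^l\ge2V$. Evaluate $P_\pm$ at $(t+\eta/2)/4$, and put
$$\rho(t)=P_++9^{-l}P_-,\qquad p(t)=P_-+9^{-l}P_+.$$
Both are positive on $\mathbb R$ and have degree $O(\log V\log(1/\eta))$. By (2), $\rho\ge Vp$ on $[0,2]$ and $\rho\le p$ on $[-2,-\eta]$. Define
$$\chi=(t+\eta)\rho-tp,\qquad\kappa=(t+\eta)\rho-Vtp.$$
Both are positive on $[-2,2]$:

- For $t\ge0$ we have $(t+\eta)\rho>Vtp\ge tp$.
- For $-\eta\le t<0$ we have $(t+\eta)\rho\ge0>tp\ge Vtp$.
- For $t<-\eta$ we have $(t+\eta)\rho\ge(t+\eta)p>tp\ge Vtp$.

The function $\psi=(V-1)tp/\chi$ satisfies $1-\psi=\kappa/\chi$ and $\psi+V-1=(V-1)(t+\eta)\rho/\chi$. Therefore
$$(V-1)\frac{\rho(b_j)}{\chi(b_j)}(b_j+\eta)=\sum_i\psi(b_i)+\sum_{i\ne j}\frac{\kappa(b_i)}{\chi(b_i)}.$$
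Multiply by $\prod_i\chi(b_i)$ and write $X_j=\prod_{i\ne j}\chi(b_i)$. This is the claimed identity, with
$$s_j=(V-1)\rho(b_j)X_j,\qquad\sigma_j=(V-1)p(b_j)X_j,\qquad t_j=\sum_{i\ne j}\kappa(b_i)X_i.$$
By Markov–Lukács, a polynomial of degree $k$ that is positive on $[-2,2]$, evaluated at $b_j$, is a positive constant plus an element of $T_{kD}$. The memberships follow. □

### A.4 Proof of Theorem 3

(i) Two teammates choose signs $\alpha_1,\alpha_2$ with means $x_1,x_2\in[-1,1]$. The adversary simultaneously selects one of the payoffs $(1+\alpha_1)/2$, $(1+\alpha_2)/2$ and $(1-\alpha_1\alpha_2)/2$. The numbers $x_1,x_2,-x_1x_2$ are never all positive, so $v^\star=1/2$. This triple is a classical example in the theory of semiorderings (Prestel & Delzell, 2001), and Zhao & Gan (2026) use a relative of it.

A certificate of degree $d$ gives polynomials $\tau_i\ge0$ on the square with
$$\tau_1x_1+\tau_2x_2-\tau_3x_1x_2<2\varepsilon(\tau_1+\tau_2+\tau_3).$$
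Let $\delta=\sqrt{10\varepsilon}<1$ and restrict to $\delta\le|x_1|,|x_2|\le1$. Put $F_1=|x_1|\tau_1$, $F_2=|x_2|\tau_2$ and $F_3=|x_1x_2|\tau_3$. The right side above is at most $(F_1+F_2+F_3)/5$. So in the quadrant $(+,+)$,
$$F_3>\tfrac23(F_1+F_2)\ge\tfrac43\sqrt{F_1F_2}.$$
Likewise $F_2>\frac43\sqrt{F_1F_3}$ in $(+,-)$ and $F_1>\frac43\sqrt{F_2F_3}$ in $(-,+)$. In particular no $\tau_i$ is zero.

As in Newman's lower bound, every nonzero univariate $f$ of degree at most $d$ satisfies
$$\Big|\int_\delta^1\ln\Big|\frac{f(t)}{f(-t)}\Big|\frac{dt}t\Big|\le d\int_0^\infty\ln\frac{t+1}{|t-1|}\frac{dt}t=\frac{\pi^2d}2.$$
Indeed, a root $\zeta$ contributes at most $\ln\big((t+|\zeta|)/|t-|\zeta||\big)$ to the absolute value of the logarithm.

Average each $\ln F_i$ over each quadrant with density proportional to $1/|x_1x_2|$, and let $\ell_i$ be the average over $(+,+)$. The averages over $(+,-)$ and $(-,+)$ differ from $\ell_i$ by at most $\theta=\pi^2d/(2\ln(1/\delta))$. Take logarithms in the three inequalities, average, and add. The $\ell_i$ cancel and leave $4\theta\ge3\ln(4/3)$, which is the claim.

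(ii) Three teammates choose signs with means $x_1,x_2,x_3$. The adversary selects a pair and pays $1$ if its signs differ, so the payoff is $(1-x_ix_j)/2$. Some pair has $x_ix_j\ge0$, so $v^\star=1/2$.

With constant $q$, the entries of $\tau/q$ are polynomials of degree at most $d$ with values in $[0,1]$. By Bernstein's inequality they are $O(d)$-Lipschitz on $[-\frac12,\frac12]^3$. Average the payoff over the six points of $\{\pm h\}^3$ whose coordinates are not all equal. Each $-x_ix_j$ has mean $h^2/3$ there, so $\varepsilon\ge h^2/6-O(dh^3)$. Take $h$ to be a small multiple of $1/d$. □

### A.5 Proof of Theorem 4(i)

We construct the map together with a proof of its optimality, which Theorem 5 needs. Let $\mathcal T$ be the preordering of the $1\pm a_s$ in $\mathbb R[a]$.

An *$(r,\delta)$-response* for a set $\Pi$ of 0/1 vectors is a family $\sigma_\pi\in\mathcal T_r$, $\pi\in\Pi$, whose *denominator* $Q=\sum_\pi\sigma_\pi$ lies in $1+\mathcal T_r$ and whose *value* $W=\sum_\pi\sigma_\pi\langle a,\pi\rangle/Q$ satisfies
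$$Q\cdot\big(\langle a,\pi\rangle+\delta-W\big)\in\mathcal T_{r+1}\qquad\text{for all }\pi\in\Pi.\tag{5}$$
A singleton has a $(0,0)$-response. We may increase $\delta$, and we may multiply all weights by an element of $1+\mathcal T_{r'}$ at a cost of $r'$ in degree.

*Sums.* Given an $(r,\delta)$-response for $\Pi$ and an $(r',\delta')$-response for $\Pi'$, the product weights form an $(r+r',\delta+\delta')$-response for $\Pi+\Pi'$. Denominators multiply and values add.

*Unions.* Let $\Pi_1,\dots,\Pi_V$ have $(r,\delta)$-responses with the same denominator $Q$ and values $W_j$. Put $z_j=W_j/(2S)$. Since $S\pm\langle a,\pi\rangle\in\mathcal T_1$, we have $Q\,(1\pm(z_i-z_j))\in\mathcal T_{r+1}$.

Take $P_\pm$ with $l=h$, and let $P=P_++P_-$ and $k=1+\deg P$. By Markov–Lukács, every $f\ge0$ on $[-1,1]$ of degree at most $k$ satisfies
$$Q^kf(z_i-z_j)\in\mathcal T_{k(r+1)}.\tag{6}$$

Run a tournament. Index $1$ is the first leader. In round $j=2,\dots,V$, index $j$ replaces the leader $i$ with probability $(P_+/P)(z_i-z_j)$. The response of the final leader is played. Let $\theta_{ij}$ be the probability that $i$ leads before round $j$. Let $M_j$ be the leader's expected $z$ after round $j$, with $M_1=z_1$. Then
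$$M_{j-1}+2^{-h}-M_j=\sum_{i<j}\theta_{ij}\frac{2^{-h}P+tP_+}{P},\qquad z_j+2^{-h}-M_j=\sum_{i<j}\theta_{ij}\frac{2^{-h}P-tP_-}{P},$$
with the fractions evaluated at $t=z_i-z_j$. Both numerators are nonnegative on $[-1,1]$. This is clear for $|t|\le2^{-h}$ and follows from (2) otherwise.

By telescoping, each $z_j+V2^{-h}-M_V$ is a nonnegative combination of products of fractions $f/P$, with $f$ as in (6). Within a product, the fractions belong to distinct pairs $i<j$. The probabilities of winning have the same form. So all of these, multiplied by $\prod_{i<j}Q^kP(z_i-z_j)$, lie in $\mathcal T$. That multiplier lies in $1+\mathcal T$ because $P\ge1$. Take $Q$ times the multiplier as the new denominator.

The new value is $2SM_V$. Adding $2S(z_j+V2^{-h}-M_V)$ to the inequality (5) for $\Pi_j$ shows that the union has an $(r',\delta+2SV2^{-h})$-response, with $r'+1\le V^2k(r+1)$.

*Blocks.* Cut the formula of Lemma 1 into blocks of depth at most $\lfloor\log\log L\rfloor$. There are at most $S^4$ blocks, in at most $1+8\log S/\log\log L$ layers. A block has at most $\log L$ inputs, so it computes a union of $V\le L$ sums of distinct inputs. Give every such sum the product of all input denominators, and apply the union step with $h=8L$.

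Each layer multiplies $r+1$ by $L^{O(1)}$. The total error is at most $S^4\cdot2SL\,2^{-8L}\le2^{-L}$. Thus every $\Pi_s$ and $\Pi_I$ has a $(\Lambda^{O(1)},2^{-L})$-response. For $\Pi_\emptyset$, take $q=Q$ and $\tau=\sum_\pi\sigma_\pi\pi$. □

### A.6 Proof of Theorem 4(ii)

Here $c$ and $C$ denote positive absolute constants that may change from line to line.

**Propagation of smallness.** Let $\Omega=\{z\in\mathbb C:|z|<4\}$. Say that a compact $K\subset\Omega$ has *weight* $\gamma$ if every subharmonic $\phi\le0$ on $\Omega$ with $\phi\le-1$ on $K$ satisfies $\phi\le-\gamma$ on the closed unit disc.

The relative extremal function of a set in a domain is the supremum of the nonpositive plurisubharmonic functions that are at most $-1$ on the set. For a product of compact sets in a product of domains, it equals the maximum of the functions of the factors (Edigarian & Poletsky, 1997). This gives a principle that does not depend on the dimension $M$:

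> **(P)** Let $K_1,\dots,K_M$ have weight $\gamma$. If $\phi\le0$ is plurisubharmonic on $\Omega^M$ and $\phi\le-\mu$ on $\prod_iK_i$, then $\phi\le-\gamma\mu$ on the closed unit polydisc.

Fix $k\ge2$, and put $\eta=2^{-2^k}$ and $\varrho=2^{-k}/(2k)$. We need three kinds of sets.

(a) The segments $\pm[0,1]$ and $\pm[\frac12,1]$ have weight $c$, by positivity of harmonic measure.

(b) A union of $2^k$ closed discs of radius $\eta$, with $\varrho$-separated centers in $\{|\zeta|\le\frac12\}$, has weight $c/k$.

(c) One closed disc of radius $\varrho$ with center in $\{|\zeta|\le\frac12\}$ has weight $c/k$.

For (b), let $U$ be the average over the centers $\zeta$ of the Green functions $\ln\frac{|16-\bar\zeta z|}{4|z-\zeta|}$. Each is at most $\ln(5/|z-\zeta|)$, and at most one center is closer than $\varrho/2$ to a given $z$. So outside the open discs,
$$U\le2^{-k}\ln(5/\eta)+\ln(10/\varrho)\le Ck.$$
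Also $U=0$ on $\partial\Omega$ and $U\ge c$ on the unit disc. The maximum principle gives $\phi\le-U/(Ck)$ on $\Omega\setminus K$, which proves (b). The same argument with one center proves (c).

**The index.** Let $f\not\equiv0$ be a continuous nonnegative function on $\mathbb C^M$ with $\ln f$ plurisubharmonic. Put
$$m_f(R)=\ln\max_{\|z\|_\infty\le R}f(z),\qquad\operatorname{ind}f=m_f(4)-m_f(1).$$
The function $m_f$ is convex in $\ln R$, by the three-circles theorem. A nonzero polynomial $p$ of degree at most $r$ has $\operatorname{ind}|p|\le r\ln4$.

If $f$ depends on $M$ groups of variables $(a_i,b_i)\in\mathbb C^k\times\mathbb C$, define a function of $t\in\mathbb C^M$ by
$$(\mathcal Rf)(t)=\max_{a_1,\dots,a_M\in[-1,1]^k}f\Big(\big(a_i,\ \tfrac1{2k}\|a_i\|_1+\eta t_i\big)_{i\le M}\Big).$$
It is continuous, and its logarithm is plurisubharmonic.

**Lemma 5** (Contraction)**.** *$\mathcal Rf\not\equiv0$, and $\operatorname{ind}\mathcal Rf\le Ck^22^{-k}\operatorname{ind}f$.*

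*Proof.* Scale $f$ so that $m_f(4)=0$, and let $\phi=\ln f$. Then $m_{\mathcal Rf}(1/\eta)\le0$. Let $\mu\ge0$ be any number with $m_{\mathcal Rf}(1)\le-\mu$. We apply (P) three times.

*Extending the facets.* Fix signs $\omega_i\in\{\pm1\}^k$ and a point $t$ in the unit polydisc. The function
$$a\mapsto\phi\Big(\big(a_i,\ \tfrac1{2k}\omega_i\cdot a_i+\eta t_i\big)_i\Big)$$
is plurisubharmonic and nonpositive on $\Omega^{Mk}$. On the product of the segments $\omega_{ij}[0,1]$ we have $\omega_i\cdot a_i=\|a_i\|_1$, so the function is at most $-\mu$ there. By (a), it is at most $-c\mu$ for all complex $a$ with $\|a\|_\infty\le1$.

*Filling in $b$.* Let every $a_i$ be within $\varrho$ of $(2^{-1},\dots,2^{-k})$ in each coordinate. The signed sums of that vector are $2^{1-k}$-separated, and each moves by at most $2^{-k-1}$. So the $2^k$ numbers $\omega\cdot a_i/(2k)$ are $\varrho$-separated. Let $K_i$ be the union of the discs of radius $\eta$ around them. The first step holds for all signs and all $t$, so $\phi(a,\cdot)\le-c\mu$ on $\prod_iK_i$. By (b), $\phi(a,b)\le-c\mu/k$ whenever $\|b\|_\infty\le1$.

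*Filling in $a$.* Fix such a $b$ and apply (c) in the variables $a$. Then $\phi\le-c\mu/k^2$ on the whole unit polydisc.

Hence $\mu\le Ck^2\operatorname{ind}f$, that is, $m_{\mathcal Rf}(1)\ge-Ck^2\operatorname{ind}f$. By convexity,
$$\operatorname{ind}\mathcal Rf\le\frac{\ln4}{\ln(1/\eta)}\big(m_{\mathcal Rf}(1/\eta)-m_{\mathcal Rf}(1)\big)\le Ck^22^{-k}\operatorname{ind}f.\qquad\square$$

**The adversary.** Let $G_0(z)=z$ and
$$G_{j+1}=G_j^{(0)}-\frac1{2k}\sum_{i=1}^k\big|G_j^{(i)}\big|,$$
where the superscripts denote copies on disjoint variables. For real $t\in[-1,1]$, the number $(\mathcal R^Hf)(t)$ is the maximum of $f$ over a set $Z_t$ that does not depend on $f$. By induction, $Z_t$ lies in $[-1,1]^{(k+1)^H}$ and $G_H=\eta^Ht$ on $Z_t$.

Since $-|F-F'|=2\min(F,F')-F-F'$, we have $G_j=F_j-F'_j$, where $F_0=z$, $F_0'=0$ and
$$F_{j+1}=F_j^{(0)}+\frac1k\sum_{i=1}^k\min\big(F_j^{(i)},F_j'^{(i)}\big),\qquad F'_{j+1}=F_j'^{(0)}+\frac1{2k}\sum_{i=1}^k\big(F_j^{(i)}+F_j'^{(i)}\big).$$
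Push the scalars to the leaves. Then $\min(F_H,F_H')$ is a $(\min,+)$ formula with $2(2k+1)^H$ linear leaves, each bounded by $1$ on the cube.

Read each min gate as an information set and its two arguments as sequences. The cost of a sequence is the sum of the leaves joined to it through $+$ gates alone. This is a perfect-recall adversary with at most $4(2k+1)^H$ sequences. Suppose that
$$4(2k+1)^H\le S,\qquad L\ge H2^k+\log S+3.\tag{7}$$
After division by $S$, the costs lie in $[-1,1]$ and are linear in $z$.

Take a map of degree $r=R(S,L)$ for this adversary. Let $p(z)$ and $p'(z)$ be the numerators of the two root actions, which lead to $F_H$ and $F'_H$. They are nonnegative on the cube and have positive sum. On $Z_t$ with $|t|\ge\frac12$, the worse root action costs at least $\eta^H/(2S)$ more than the better one. By (7) it has probability at most $1/4$.

So $p'\ge3p$ on $Z_t$ for $t\in[\frac12,1]$, and $p\ge3p'$ for $t\in[-1,-\frac12]$. In particular both polynomials are nonzero. The functions $f=\mathcal R^H|p|$ and $f'=\mathcal R^H|p'|$ satisfy the same inequalities on these two segments. By Lemma 5, both have index at most
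$$\iota=r\ln4\cdot(Ck^22^{-k})^H.$$
By (a), the maximum of $\ln f$ on either segment lies in $[m_f(4)-C\iota,\ m_f(4)]$, and likewise for $f'$. Therefore
$$m_{f'}(4)\ge m_f(4)+\ln3-C\iota,\qquad m_f(4)\ge m_{f'}(4)+\ln3-C\iota.$$
Adding gives $\iota\ge c$, so $r\ge c\,\big(2^k/(Ck^2)\big)^H$.

**Parameters.** Take $k=\lfloor\frac13\log L\rfloor$ and $H=\lfloor\log(S/4)/\log(2k+1)\rfloor$. Suppose $H\ge1$. Since $H\le\log S\le\sqrt L$, conditions (7) hold for large $L$, and $r\ge cL^{H/4}$.

For any $S\ge3$, a single binary decision with costs $\pm t$ gives a rational function of degree at most $r+1$ within $2^{-L}$ of $-|t|$ on $[-1,1]$. By Newman (1964), the error of such a function is at least $\frac12e^{-9\sqrt{r'}}$, where $r'=\max(r+1,5)$. So $r\ge L$ for large $L$.

Finally, $\max(H,1)\ge c(1+\log S/\log\log L)$. The two bounds together give $r\ge\Lambda^c$. □

### A.7 Proof of Theorem 5

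Let $k_I$ be the number of information sets at or below $I$, and let $k\le S$ be their total number. Put $\delta=\varepsilon/k\ge2^{-L}$. By Section A.5, every $\Pi_I$ has an $(r,\delta)$-response with $r\le\Lambda^{O(1)}$.

Substitute $a=A(x)$. By (1) this maps $\mathcal T_r$ into $T_{Dr}$. Let $Q_I$ and $W_I$ be the resulting denominators and values, and set
$$Q=\prod_IQ_I\in1+T,\qquad\lambda_I=W_I-k_I\delta,\qquad\Delta=D(Sr+1).$$

*The constraints.* Multiplied by $Q$, every constraint of (4) except the last lies in $T_\Delta$. This is clear for $g_v$. For $1\pm\lambda_I$ it follows from (1) and $k_I\delta\le1$. The constraint of the sequence $Ia$ equals
$$\Big(A_{Ia}+\sum_{p(J)=Ia}W_J+\delta-W_I\Big)+\Big(k_I-1-\sum_{p(J)=Ia}k_J\Big)\delta.$$
The second term is a nonnegative constant. For the first, average (5) at $I$ over the vectors $\pi=e_{Ia}+\sum_J\pi_J$, using the product of the weights of the responses at the sets $J$.

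*The last constraint.* Let $y(x)$ be the plan that uses the response of $J$ at every $J$ with $p(J)=\emptyset$, and let $\tilde\tau=Qy$. Then $\tilde\tau_s\in T_\Delta$ and $E\tilde\tau=Qe$. The $k_J$ of these information sets sum to $k$, so the last constraint equals $G/Q$, where
$$G=\sum_s\tilde\tau_sA_s-(w+\varepsilon)Q.$$

*Substitution.* The given refutation becomes $-1=\alpha+\beta G/Q$. Here $\alpha$ and $\beta$ come from the degree-$d$ part of the preordering of the other constraints.

A term of $\alpha$ or $\beta$ is the square of a polynomial of some degree $i$ in $(x,\lambda)$, times $j$ constraints, with $2i+j\le d$. Multiplying it by $Q^{2i+j}$ puts it in $T$. Hence $Q^d\alpha$ and $Q^d\beta$ lie in $T_{d\Delta}$.

Set $\tau=Q^d\beta\,\tilde\tau$ and $q=Q^{d+1}\beta$. Then $E\tau=qe$ and
$$(w+\varepsilon)q-\sum_s\tau_sA_s=-Q^d\beta G=Q^{d+1}(1+\alpha)\in1+T_{(d+1)\Delta}.$$
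Since $S\le\Lambda$, the degree is at most $d\,D\,\Lambda^{O(1)}$. □
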